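# It Is Undecidable Whether Ordinal Preferences Guarantee the Convergence of Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *type* of a non-degenerate two person game records how each player ranks his pure strategies against each pure strategy of his opponent. We prove that no algorithm decides, given a type of arbitrary finite size, whether every game of this type has the *fictitious play property*. The types that guarantee the property are not even recursively enumerable, so no effective list of no-cycling conditions can be complete. The result holds for the simultaneous, the alternating and the continuous process, and already for types without best reply cycles.

## 1. Introduction

Suppose that two players meet repeatedly in a finite game, and that each of them always uses a best reply to the empirical distribution of the other's past choices. This is the *fictitious play* (*FP*) process of Brown (1951). The game has the *FP property* if these distributions approach the set of equilibria, whatever the initial beliefs.

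A best reply to a mixed belief depends on the cardinal payoffs. Yet much of what is known about the *FP* property depends only on the *type* of the game, that is, on each player's ranking of his strategies against each pure strategy of the other. Monderer and Sela (1997) gave a reason for this. By their improvement principle, a player switches only to a strategy that does better against his opponent's last action. They defined four no-cycling conditions on types, showed that the strongest one implies the *FP* property, and discussed whether a weaker one suffices.

Call a type *safe* if every game of this type has the *FP* property. Types that are solvable by iterated strict dominance are safe (Milgrom and Roberts (1991)), and so are the $2\times n$ types (Berger (2005)). For the alternating and the continuous process, every type without an improvement cycle is safe (Berger (2007a, 2007b)). The counterexample of Shapley (1964) is also stated in ordinal terms. Biggar and Shames (2025) survey this line of work, calling the type the *preference graph*.

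The natural goal is a condition on types that is both sufficient and necessary for safety. We prove that there is no decidable condition of this kind. From every polynomial $h$ with integer coefficients we compute a two person type $\tau(h)$, without best reply cycles, for which the following holds (Theorem 8.1).

- If $h$ has no root in positive integers, then **every** game of type $\tau(h)$ has a unique equilibrium, and every *FP* process plays it from some time on.
- If $h$ has such a root, then *FP* cycles for ever in an open set of games of type $\tau(h)$, from an open set of initial beliefs. In discrete time these beliefs are given a large weight.

Hence every effective list of sufficient ordinal conditions misses some safe type. Moreover, the integer payoffs needed to show that a type is unsafe admit no computable bound in terms of its size. The size of $\tau(h)$ grows with $h$, as it must, since there are finitely many types of each size.

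The difficulty lies in the first statement. A ranking fixes no ratio between payoff differences, so it cannot prescribe the numbers that a computation needs. We use three rules that hold for all payoffs of the type:

1. **The testing principle**: A suitably ranked extra strategy, called a *guard*, forces a linear inequality on the beliefs whenever a given strategy is played. The units in which the beliefs are measured are unknown, but different guards can be made to share them.
2. **The order principle**: The strategies other than guards are arranged in a cycle. If one of them is played late in the process, then the play has already gone around the cycle many times, in order.
3. **The calibration principle**: The inequalities can be chosen so that, whatever the units, a certain ratio loses a fixed factor in each turn of the cycle. Only a root of $h$ can restore it.

Guards grow out of the proof of Shapley's example in Monderer and Sela (1997), which they credit in part to Ellison and Fudenberg. There, an added row that is never played keeps the beliefs away from equilibrium. The geometrically growing stages of our cycle go back to Shapley (1964). The encoding of polynomials by products of non-negative matrices is classical (see Eilenberg (1974)), and our restarting of a product by a matrix of rank one follows the idea of Blondel and Tsitsiklis (2000).

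The closest undecidability result known to us is that of Andrade, Frongillo and Piliouras (2022). They simulate a Turing machine by the replicator dynamics, with a specially chosen payoff matrix and initial point. Here the input contains no payoffs, and convergence has to be proved for all payoffs and all initial points. Biggar and Papadimitriou (2026) give a stability test for a given cycle in a given game, and show that the stability of some cycles follows from the type alone. Biggar and Papadimitriou (2025) and Abbadi, Laraki and Mertikopoulos (2026) show that natural ordinal predictions fail for the replicator and related dynamics. These results leave room for a more refined ordinal test of global convergence. Ours excludes an exact and decidable one, for the replicator dynamics as well (Corollary 8.4).

## 2. Notation

A two person game has a finite set of rows and a disjoint finite set of columns. Both are called *strategies*. If $s$ and $c$ belong to different players, then $u(s,c)$ is the payoff of the owner of $s$ when his opponent uses $c$. We write $\|u\|$ for the largest absolute value of a payoff.

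The game is *non-degenerate* if $u(\cdot,c)$ is one-to-one for every $c$. Its *type* is then the list of the strict rankings induced by the functions $u(\cdot,c)$. The games of a given type form an open set.

Following Monderer and Sela (1997), a type is *4-acyclic* if there is no infinite path of pure profiles in which, at every step, one player or both switch to a best reply to the previous profile.

Inequalities between vectors are understood coordinatewise. We denote by $\mathbf 1$ a vector of ones and by $e_\sigma$ a unit vector. A *root* of a polynomial always means a root in positive integers. Our undecidability results rest on the following theorem (Matiyasevich (1970); see Davis (1973)): *the set of integer polynomials that have a root is recursively enumerable but not decidable.* In particular, the set of those without a root is not recursively enumerable.

## 3. Fictitious Play Process

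We treat all versions of *FP* together by allowing a small slack in the best replies, in the spirit of van der Genugten (2000).

Let $t_0>0$. For every strategy $c$ let $N_c:[t_0,\infty)\to[0,\infty)$ be a non-decreasing function, called the *count* of $c$. Assume that the counts of each player add up to $t$, so that they are continuous. The *beliefs* at time $t$ are $N(t)/t$. Put
$$U_s(t)=\sum_c u(s,c)N_c(t),$$
where $c$ ranges over the opponent's strategies.

Let $\delta\ge 0$. The strategy $s$ is *active* at $t$ if $U_s(t)\ge U_{s'}(t)-\delta t$ for every strategy $s'$ of the same player. We call $N$ a *$\delta$-process* if each $N_s$ is constant on every interval on which $s$ is never active. The set of times at which a strategy is active is closed. The process *approaches equilibrium* if the distance from $N(t)/t$ to the set of mixed equilibria tends to zero.

We consider three standard versions, each with arbitrary initial counts $N(t_0)$.

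- In *continuous FP* the players follow a step path of pure best replies to the current counts. This is a $0$-process.
- In *simultaneous FP* each player uses, for one unit of time, a best reply to the counts at the beginning of the period.
- In *alternating FP* the second player also takes into account the first player's action of the current period.

In one unit of time a difference $U_s-U_{s'}$ changes by at most $2\|u\|$. Hence, for every $\delta>0$, the two discrete versions are $\delta$-processes on the half line $t\ge 2\|u\|/\delta$. Each of the three versions has its own *FP* property and its own safe types. Our results apply to each of them.

## 4. Runs and the Calibration Principle

Let $h$ be an integer polynomial in $q\ge1$ variables. Write $1-h^2=f-g$, where $f$ and $g$ have non-negative integer coefficients and positive constant terms. A vector $a$ of positive integers is a root of $h$ if and only if $f(a)>g(a)$.

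<u>Lemma 4.1</u>: One can compute a vector $x(a)$ of $d$ monomials, $d\times d$ matrices $M_1,\dots,M_q$ and row vectors $P,Q$, all with entries in $\{0,1\}$, such that
$$x(\mathbf 1)=\mathbf 1,\qquad M_\sigma x(a)=x(a+e_\sigma),\qquad Px(a)=f(a),\qquad Qx(a)=g(a).$$

<u>Proof</u>: Consider the monomials of degree at most $\max(\deg f,\deg g)$. The shift of such a monomial by $e_\sigma$ is a combination of them with non-negative integer coefficients, and so are $f$ and $g$. Let $J$ bound all these coefficients, and let $x(a)$ list every monomial $J$ times. ■

Since $x(a)$, $f(a)$ and $g(a)$ are positive, no row of $M_\sigma$, $P$ or $Q$ is zero. For $\sigma\le q$ put $M^-_\sigma=M^+_\sigma=M_\sigma$. Let $M^-_{q+1}$ be the $d\times d$ matrix all of whose rows are $P$, and let $M^+_{q+1}$ be the one all of whose rows are $Q$.

We use two blocks of *registers*:

- Block $B$ consists of two $d$-vectors $y,z$ and four scalars $F_0,F_1,T_0,T_1$.
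- Block $A$ consists of four $d$-vectors $y^0,z^0,y^1,z^1$ and four scalars $E_0,E_1,T'_0,T'_1$.

A *state* of a block gives each register a non-negative *first reading*, which we denote by the name of the register. Every register $c$ of $A$ also has a *second reading* $\tilde c=\kappa(c)\,c$, where the *factors* $\kappa(c)>0$ are constants. The registers $T$ and $T'$ will not be needed before Section 5.

A *mode* is a pair $\mu=(p,\sigma)$ with $p\in\{0,1\}$ and $1\le\sigma\le q+1$. For each mode we define two systems of inequalities:
$$\Phi_\mu:\quad \begin{cases}F_p>F_{1-p},\qquad \tilde E_p>\tilde E_{1-p},\qquad y>y^p,\qquad z^p>z,\\[2pt] y^{1-p}_i>z^{1-p}_j\quad\text{and}\quad \tilde z^{1-p}_j>\tilde y^{1-p}_i\quad\text{for all } i,j;\end{cases}$$
$$\Psi_\mu:\quad F_{1-p}>F_p,\qquad \tilde E_p>\tilde E_{1-p},\qquad M^-_\sigma\tilde y^p>y,\qquad z>M^+_\sigma\tilde z^p .$$
Each scalar inequality in them says that one sum of readings exceeds another, and no register occurs in it twice.

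A *run* of length $R$ is a sequence of states $B_0,A_1,B_1,\dots,A_R,B_R$ such that, for $1\le r\le R$, the pair $(A_r,B_{r-1})$ satisfies some $\Phi_\mu$ and the pair $(A_r,B_r)$ satisfies some $\Psi_\mu$. The run is *$\Lambda$-balanced* if in every $B_r$ the $2d$ coordinates of $y$ and $z$ are positive and the ratio of any two of them is at most $\Lambda$. Put
$$\theta=\max_{p,i,j}\ \kappa(y^p_i)/\kappa(z^p_j).$$

<u>Lemma 4.2 (The Calibration Principle)</u>: Suppose that there is a $\Lambda$-balanced run of length $R\ge2$. Then $\theta<1$. If in addition $\theta^R<\Lambda^{-2}$, then $h$ has a root whose coordinates are at most $R$.

<u>Proof</u>: By the inequalities on $\tilde E$, the two systems in which $A_r$ takes part have the same $p$. Call it $p_r$. The inequalities on $F$ give $p_{r+1}=1-p_r$. So the second line of $\Phi_\mu$ is satisfied at least once for each value of $p$. That line implies $\kappa(y_i^{1-p})<\kappa(z_j^{1-p})$, and therefore $\theta<1$.

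Let $(p_r,\sigma_r)$ be a mode whose system $\Psi$ holds for $(A_r,B_r)$. Put $a^0=\mathbf 1$. Put $a^r=a^{r-1}+e_{\sigma_r}$ if $\sigma_r\le q$, and $a^r=\mathbf 1$ otherwise. Let $\alpha_r$ be the least number and $\beta_r$ the greatest number such that, in $B_r$,
$$y\le\alpha_r\,x(a^r),\qquad z\ge\beta_r\,x(a^r).$$
With $p=p_r$, the system $\Phi$ gives in $A_r$
$$\tilde y^p\le \alpha_{r-1}\max_i\kappa(y^p_i)\;x(a^{r-1}),\qquad \tilde z^p\ge\beta_{r-1}\min_j\kappa(z^p_j)\;x(a^{r-1}).$$
Now apply $\Psi$ and Lemma 4.1. If $\sigma_r\le q$ we get $\alpha_r/\beta_r\le\theta\,\alpha_{r-1}/\beta_{r-1}$. If $\sigma_r=q+1$ we get the same bound multiplied by $f(a^{r-1})/g(a^{r-1})$.

Suppose that none of $a^0,\dots,a^{R-1}$ is a root. Then $\alpha_R/\beta_R\le\theta^R\alpha_0/\beta_0\le\theta^R\Lambda$. On the other hand, in $B_R$ we have $\alpha_R/\beta_R\ge y_1/z_1\ge1/\Lambda$. Hence $\theta^R\ge\Lambda^{-2}$. ■

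## 5. The Type of a Polynomial

We first describe a *model game* $u^*$, which depends on parameters $\gamma>1$, $0<b_1<\dots<b_{q+1}$ and $K$. The type $\tau(h)$ is read from this game and does not depend on the parameters.

<u>The cycle</u>

There are $L$ *phases* $0,\dots,L-1$, where $L$ is even and phases are counted modulo $L$. Phase $n$ has its own set $S_n$ of *working strategies*. They are rows if $n$ is odd and columns if $n$ is even. A *branching* phase has one strategy $s(n,\mu)$ for every mode $\mu$. Every other phase is *plain* and has a single strategy.

The cycle consists of the following five parts, in this order. Each part is followed by at least 20 plain phases.

1. The phases $0,\dots,4$. Phases 1 and 4 are branching. The rows of phase 1 are the *selectors*.
2. Four consecutive phases $n,\dots,n+3$, with $n$ even, for each scalar register of $A$. The column of phase $n$ is identified with the register, and the row of phase $n+1$ is its *copy*. Phase $n+2$ is branching, and its columns are the *writers* of the register.
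3. One odd branching phase $n$ for every way of choosing one scalar inequality $I_\mu$ from each system $\Phi_\mu$. The row $s(n,\mu)$ is a *checker* of $I_\mu$.
4. The same as part 2, for the block $B$.
5. The same as part 3, for the systems $\Psi_\mu$.

<u>Costs and vetoes</u>

Every $s\in S_n$ has a *cost*. This is a non-zero linear form $\sum_m\pi(s,m)v_m$, with non-negative coefficients, in variables attached to the opponent's phases. In Section 7 the cost of $s$ will determine how long its owner waits before he switches to $s$.

Unless $s$ is a selector or a writer, its cost is $v_{n-3}$.

The selector of the mode $(p,\sigma)$ has the cost
$$F_{1-p}+(q+2-\sigma)T_1+b_\sigma T_0, \tag{5.1}$$
where each register stands for the variable of its own phase.

The cost of the writer of a register in the mode $(p,\sigma)$ is the right side of the formula for this register below. Here each register on the right stands for the variable of the phase of its copy. For the block $A$,
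$$\begin{gathered}y^p=\gamma^{-1}y,\quad z^p=\gamma z,\quad y^{1-p}=\gamma T_0\mathbf 1,\quad z^{1-p}=T_0\mathbf 1,\\ E_p=\gamma T_0,\quad E_{1-p}=T_0,\quad T_0'=T_0,\quad T_1'=T_1 .\end{gathered}\tag{5.2}$$
For the block $B$ and $\sigma\le q$,
$$\begin{gathered}y=\gamma^{-1}M_\sigma y^p,\quad z=\gamma^3M_\sigma z^p,\\ F_{1-p}=\gamma T_0',\quad F_p=T_0',\quad T_0=T_0',\quad T_1=T_0'+T_1'.\end{gathered}\tag{5.3}$$
For the block $B$ and $\sigma=q+1$, which we call a *reset*, put $\omega=\gamma^3Qz^p$ and
$$F_{1-p}=\gamma\omega,\qquad\text{every other register of } B=\omega .\tag{5.4}$$

Let $n\ne1$ be a branching phase, and let $\mu'\ne\mu$. If $n$ is even, we say that $s(1,\mu')$ *vetoes* $s(n,\mu)$. If $n$ is odd, we say that $s(4,\mu')$ vetoes $s(n,\mu)$.

For phases $n,m$ of different parity, let $\nu=\nu(n,m)$ be the residue of $n-2-m$ in $\{1,3,\dots,L-1\}$. If the phase $m$ occurs in a cost or a veto of the phase $n$, then $\nu=1$ or $7\le\nu\le L-5$. In particular $m\neq n\pm1$.

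<u>Payoffs of the working strategies</u>

Let $W_n=\{n+1,n-1,n-3,n-5,n-7\}$. For $s\in S_n$ and $c\in S_m$ put
$$u^*(s,c)=[m=n-1]-K^5\,[m\notin W_n]-K^{\nu}\pi(s,m)-K^{\nu+1}[c\text{ vetoes }s]-\ell(s,c).\tag{5.5}$$
A bracket equals 1 if its condition holds, and 0 otherwise.

To define the small term $\ell$, we attach an interval to each reading of a register $c$ of phase $m$, $0<m<L$:

| Reading | Interval |
|---|---|
| first reading, $c$ in $B$ | $[0,\ K^{-m}]$ |
| first reading, $c$ in $A$ | $[0,\ K^{-m-L}]$ |
| second reading, $c$ in $A$ | $[K^{-m-L},\ K^{-m-L}+\kappa^*(c)K^{-m}]$ |

Here $\kappa^*(c)=\gamma^2$ for the coordinates of $z^0$ and $z^1$, and $\kappa^*(c)=1$ otherwise.

Let $s$ be a checker. If a reading of $c$ occurs on the larger side of its inequality, then $\ell(s,c)$ is the left end of the interval of this reading. If it occurs on the smaller side, then $\ell(s,c)$ is the right end. In all other cases $\ell(s,c)=0$. Note that $u^*(s,c)=-K^5-\ell(s,c)$ for a checker $s$ and a register $c$.

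<u>Guards</u>

We add strategies of two kinds. Each belongs to the owner of a working strategy $s$. Against working strategies it has the payoffs of $s$, except as stated.

- For each $s\in S_n$ and each phase $m\notin W_n$ of the opponent there is a guard $s[m]$. It gets $1$ against $S_m$ and $-K^5$ against $S_{n-1}$.
- For each checker $s$ there is a guard $s[*]$. For every reading in the inequality of $s$, it uses the other end of the interval.

Against a guard of the opponent, every working strategy gets $0$, and the player's own guards get $1,2,3,\dots$ in a fixed order. The last one is his *top guard*.

<u>The type</u>

Against each strategy $c$, rank the strategies of the other player by $u^*(\cdot,c)$ for large $K$. Break ties by putting guards above working strategies, and then by a fixed enumeration. This defines $\tau(h)$.

<u>Lemma 5.1</u>: The type $\tau(h)$ and the ties of $u^*$ for large $K$ do not depend on $\gamma$ and $b$. The type is computable from $h$, and it is 4-acyclic.

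<u>Proof</u>: The payoffs are polynomials in $K$ and $K^{-1}$, so for large $K$ they are ordered lexicographically by their coefficients. Fix $c$ and a power of $K$. Up to a common sign, the coefficients that occur all lie in $\{0\}\cup\{\gamma^i:i\in\mathbb Z\}$, or all lie in $\{0,b_1,\dots,b_{q+1}\}$, or are all fixed integers. This is because the exponent $\nu$ determines the phase $n$, is odd, and differs from 5 whenever $\pi\neq0$. So no comparison depends on the parameters, and the type can be computed with $\gamma=2$ and $b_\sigma=\sigma$.

Against $c\in S_m$ the highest model payoff is 1, and guards $s[m]$ attain it. So every best reply is a guard, and the best reply to a guard is the top guard. In a path of best replies, a player cannot move a second time unless his opponent has moved. Once both have moved, each can move at most once more. ■

## 6. Convergence

In this section $h$ is arbitrary and $u$ is an **arbitrary** game of type $\tau(h)$. Let $4\varepsilon$ be the least absolute difference between the payoffs of two strategies against the same strategy. Put $C=2\|u\|+2\varepsilon$ and $\Lambda=C/\varepsilon$. We consider an $\varepsilon$-process of $u$. A phase is *active* if one of its working strategies is.

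Fix a model game $u^*$ with $K$ so large that its payoffs have their limiting order. For each working $c$ there is a strictly increasing function $\varphi_c:\mathbb R\to\mathbb R$ such that
$$u(s,c)\le\varphi_c(u^*(s,c))-\varepsilon\ \text{ for working }s,\qquad u(s',c)\ge\varphi_c(u^*(s',c))+\varepsilon\ \text{ for guards }s'.\tag{6.1}$$
Indeed, consider the strategies that share one value of $u^*(\cdot,c)$. They are consecutive in the ranking, with the guards on top. Define $\varphi_c$ at this value as the highest payoff $u(\cdot,c)$ of a working strategy among them, plus $\varepsilon$. If all of them are guards, take their lowest payoff minus $\varepsilon$. The values so defined are strictly increasing and differ by at most $C$. Extend $\varphi_c$ to $\mathbb R$.

For a phase $n$ put
$$Z_n(t)=\sum_{c\in S_n}\big(\varphi_c(1)-\varphi_c(-K^5)\big)N_c(t).$$
For a reading of a register $c$ with the interval $[\lambda,\lambda']$, define its value at time $t$ as
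$$\big(\varphi_c(-K^5-\lambda)-\varphi_c(-K^5-\lambda')\big)N_c(t).$$
The two readings of a register of $A$ then differ by a constant factor $\kappa(c)>0$, which depends only on the game. The numbers $Z_n(t)$, and the readings that occur in the systems $\Phi$ and $\Psi$, involve only values attained by $u^*(\cdot,c)$. They are therefore at most $Ct$.

<u>Lemma 6.1 (The Testing Principle)</u>:

(i) If the phase $n$ is active at $t$, then $Z_{n-1}(t)\ge Z_m(t)+\varepsilon t$ for every phase $m\notin W_n$ of the opponent.

(ii) If a checker is active at $t$, then its inequality holds at $t$ with a difference of at least $\varepsilon t$.

<u>Proof</u>: Let $s$ be an active working strategy, and let $s'$ be a guard of the same player. Against a guard of the opponent, $s'$ gets at least $4\varepsilon$ more than $s$. Together with (6.1) this gives
$$-\varepsilon t\le U_s(t)-U_{s'}(t)\le\sum_{c\text{ working}}\big(\varphi_c(u^*(s,c))-\varphi_c(u^*(s',c))\big)N_c(t)-2\varepsilon t .$$
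So the sum is at least $\varepsilon t$. For $s'=s[m]$ the sum is at most $Z_{n-1}(t)-Z_m(t)$, because $u^*(s,\cdot)$ equals $1$ on $S_{n-1}$ and is at most $-K^5$ on $S_m$. For $s'=s[*]$ it equals the difference between the two sides of the inequality of $s$. ■

Distances between phases are measured along the cycle.

<u>Lemma 6.2 (The Order Principle)</u>: Suppose that the phase $n$ is active at $t>\Lambda t_0$. Then there is a last time $t'\le t$ at which the phase $n-1$ is active, and $t'\ge t/\Lambda$. Every phase that is active at some time in $[t',t]$ is at distance at most 7 from $n$.

<u>Proof</u>: By Lemma 6.1, $Z_{n-1}(t)\ge\varepsilon t>Ct_0\ge Z_{n-1}(t_0)$. So $t'$ exists. The function $Z_{n-1}$ is constant on $[t',t]$, and hence $\varepsilon t\le Ct'$.

Let the phase $m$ be active at $t''\in[t',t]$. Suppose first that $m$ has the parity of $n$ and is at distance at least 8 from it. Then $n-1\notin W_m$ and $m-1\notin W_n$. Lemma 6.1 gives
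$$Z_{m-1}(t'')>Z_{n-1}(t'')=Z_{n-1}(t)>Z_{m-1}(t).$$
This is impossible, since $Z_{m-1}$ is non-decreasing.

Suppose next that $m$ has the other parity and is at distance at least 9 from $n$. Then $n-2\notin W_m$ and $m-1\notin W_{n-1}$, so
$$Z_{m-1}(t'')>Z_{n-2}(t'')\ge Z_{n-2}(t')>Z_{m-1}(t').$$
Hence the phase $m-1$ is active at some time in $[t',t'']$. This was excluded in the first case. ■

<u>Proposition 6.3</u>: In every $\varepsilon$-process of $u$, at least one of the following holds.

(i) From some time on, only the two top guards are active.

(ii) There are $\Lambda$-balanced runs of every length, with the factors $\kappa(c)$ of the game $u$.

<u>Proof</u>: Suppose that no working strategy is active after a time $t_1$. Then the top guard leads every other strategy of its owner by at least $4\varepsilon(t-t_1)-2\|u\|t_1$. This eventually exceeds $\varepsilon t$, and (i) follows.

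Otherwise, some phase is active at arbitrarily late times. By applying Lemma 6.2 repeatedly we get an arbitrarily long interval of integers $j$, and non-decreasing times $t^j$, with two properties:

- The phase $j$ is active at $t^j$.
- The count of a register can change in $[t^{j-1},t^j]$ only if its phase is at distance at most 7 from $j$.

As $j$ increases it passes again and again through the five parts of the cycle. Recall that the parts are separated by at least 20 phases. So the readings of $A$ are constant from the beginning of part 3 to the end of the following part 5. The readings of $B$ are constant from the beginning of part 5 to the end of the following part 3.

Consider one passage through part 5, beginning at time $t^*$. We claim that for some $\mu$, all the inequalities of $\Psi_\mu$ hold with a difference of at least $\varepsilon t^*$. If not, choose from each $\Psi_\mu$ an inequality for which this fails. By Lemma 6.1(ii), the phase that corresponds to this choice cannot be active during the passage, a contradiction. The same argument applies to part 3 and the systems $\Phi_\mu$. So the successive states of the two blocks form a run.

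In the state of $B$ at $t^*$, all coordinates of $y$ and $z$ are at most $Ct^*$. Those of $z$ are at least $\varepsilon t^*$, by $\Psi$. Those of $y$ are at least $\varepsilon t^*$, by the inequality $y>y^p$ in the next passage through part 3. After discarding the two ends we thus have a $\Lambda$-balanced run, and it is as long as we wish. ■

## 7. Cycling

In this section $h$ has a root $a$. Put $\rho_\sigma=\sum_{i\le\sigma}(a_i-1)$ and $\rho=\rho_q$. Choose $\gamma>1$ and $b$ such that
$$\gamma^{6\rho+5}g(a)<f(a),\qquad b_1=1,\qquad b_{\sigma+1}-b_\sigma=\rho_\sigma+\frac{\sigma}{q+1}\quad(1\le\sigma\le q).\tag{7.1}$$

<u>The intended path</u>

We construct strategies $s_k\in S_k$ and *values* $v_k>0$, for all *steps* $k\in\mathbb Z$, which obey the following rule:

> $s_{k+2}$ is the unique cheapest strategy of its phase that is not vetoed, and $v_k$ is its cost.

Costs and vetoes at step $k+2$ are computed from the value and the strategy at the latest earlier step of each phase concerned. These steps lie between $k+5-L$ and $k-1$.

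A *round* is one passage through the phases $0,\dots,L-1$. Under the rule, a register receives the cost of its writer, and a copy receives the value of its register. By the vetoes, all branching phases of a round use the mode of its selector. So a round selects a mode by (5.1), then applies (5.2), and then applies (5.3) or (5.4).

Begin a round with one of $F_0,F_1$ equal to $\gamma$, and with all other registers of $B$ equal to 1. The selector always chooses the $p$ for which $F_p>F_{1-p}$. In the $j$-th round, up to the first reset, $T_1=jT_0$. By (5.1), $\sigma+1$ is then cheaper than $\sigma$ exactly when $j>b_{\sigma+1}-b_\sigma$. These thresholds are increasing and are not integers. So the selector chooses each $\sigma\le q$ exactly $a_\sigma-1$ times, and it chooses the reset in round $\rho+1$.

In that round $y^p=\gamma^{-2\rho-1}x(a)$ and $z^p=\gamma^{4\rho+1}x(a)$. By (7.1),
$$\omega=\gamma^{4\rho+4}g(a)<\gamma^{-2\rho-1}f(a)=Py^p.\tag{7.2}$$
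After the reset, $B$ has its initial form again, multiplied by $\omega$. We can therefore continue in both directions. We obtain a periodic sequence $(s_k)$, and values $(v_k^*)$ that are periodic up to a constant factor. The sequence $(s_k)$ is fixed from now on.

Take the values of the registers as first readings, and use the factors $\kappa^*$. Then in a round of mode $\mu$, the system $\Phi_\mu$ holds in part 3 and the system $\Psi_\mu$ holds in part 5. For the inequality $M^-_{q+1}\tilde y^p>y$ this is (7.2). All the others are immediate from (5.2)–(5.4) and the choice of $p$.

Let $\xi>0$. Call a sequence $(v_k)$ *admissible* if $v_k=v_k^*$ for $k<0$, and if for $k\ge0$ the value $v_k$ is within a factor $e^{\xi}$ of the cost of $s_{k+2}$ computed from $v$. We use the same word for an initial segment of such a sequence.

<u>Lemma 7.1</u>: There are $\xi,\eta>0$ such that every admissible sequence has the following properties.

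(i) The ratio of two values that are at most $2L$ steps apart is at least $\eta$.

(ii) At step $k$, every strategy of $S_k\setminus\{s_k\}$ that is not vetoed costs at least $1+\eta$ times as much as $s_k$.

(iii) If $s_k$ is a checker, then the larger side of its inequality is at least $1+\eta$ times the smaller side.

<u>Proof</u>: Costs have non-negative coefficients. So $v_k/v_k^*$ is within a factor $e^\xi$ of a weighted average of the ratios $v_j/v^*_j$ of the values from which $v_k$ is computed.

Let $k_0$ be the step of the first register of $B$ in a reset round. All registers of $B$ in this round are computed from the same number $\omega$. Every other value from step $k_0$ on is computed from values of steps $k_0$ or later. Hence there is a number $\lambda>0$ such that $v_j/v_j^*$ is within a factor $e^{(j-k_0+1)\xi}$ of $\lambda$, for all $j\ge k_0$.

A reset occurs every $(\rho+1)L$ steps. So on any $2L+1$ consecutive steps, $v$ is within a factor $e^{(\rho+4)L\xi}$ of a multiple of $v^*$. By periodicity, only finitely many homogeneous strict inequalities for $v^*$ are involved. They persist, with a uniform margin, when $\xi$ is small. ■

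<u>Best replies in the model game</u>

We now consider the game $u^*$ with $K$ large and $\delta=K^{-3L}$. The constants in $O(\cdot)$, in the lower bounds $\Omega(\cdot)$ and in the two-sided bounds $\asymp$ do not depend on $K$, on the step, or on the admissible sequence.

Given an admissible sequence, let $\Theta_k$ be $K^k$ times the cost of $s_{k+2}$. It depends only on values before step $k$, and $\Theta_{k+1}\asymp K\Theta_k$.

We say that the owner of $s_k$ is *in position $k$* if each of his strategies other than $s_k$ has the count $K^jv_j$, where $j<k$ is the last step at which this strategy occurs in $(s_j)$. A strategy that never occurs, and in particular a guard, must have count zero.

<u>Lemma 7.2</u>: There is a constant $D$ such that the following holds for all large $K$. Suppose that the owner of $s_{k+1}$ is in position $k+1$, and that the count $w$ of $s_{k+1}$ is at most $K^{3/2}\Theta_k$. Then the other player has no active strategy except possibly $s_k$ and $s_{k+2}$. Only $s_k$ is active if $w\le(1-D/K)\Theta_k$, and only $s_{k+2}$ is active if $w\ge(1+D/K)\Theta_k$.

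<u>Proof</u>: By homogeneity we may assume that $\Theta_k=1$. Let $Y_j$ be the total count of the phase $j$. By Lemma 7.1(i), $K^jv_j$ increases with $j$, and a strategy that was not used at the latest step of its phase has a count smaller by a factor $O(K^{-L})$. Hence
$$Y_{k+1}=w+O(K^{1-L}),\qquad Y_j=(1+O(K^{-L}))K^jv_j\asymp K^{j-k}\quad(j=k-1,k-3,\dots,k+3-L).$$
Thus $t=O(K^{3/2})$ and $\delta t=O(K^{3/2-3L})$. Registers have phases above 20, so the terms $\ell$ contribute $O(K^{-3})$ to every $U_s$. We go through the strategies of the owner of $s_k$.

*The phase $k+2$.* The term with $K^5$ in (5.5) involves only $Y_{k-7},Y_{k-9},\dots$. So for $s\in S_{k+2}$,
$$U_s=w-K^k\,\mathrm{cost}(s)-V_s+O(K^{-2}).$$
The veto term $V_s$ is $\Omega(K)$ if $s$ is vetoed at this step, and $O(K^{1-L})$ otherwise. Hence $U_{s_{k+2}}=w-1+O(K^{-2})$. By Lemma 7.1(ii), the other strategies of this phase trail $s_{k+2}$ by $\Omega(1)$.

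*The phase $k$.* These strategies get 0 against $S_{k+1}$. In the same way,
$$U_s=Y_{k-1}-K^{k-2}\,\mathrm{cost}(s)-V_s+O(K^{-3}),$$
where $V_s$ is $\Omega(K^{-1})$ if $s$ is vetoed, and $O(K^{-L})$ otherwise. Hence $U_{s_k}$ is positive and $U_{s_k}\asymp K^{-1}$. The other strategies of this phase trail $s_k$ by $\Omega(K^{-2})$.

*The other phases.* For $s\in S_n$ we have $U_s\le Y_{n-1}=O(K^{-3})$.

*The guards $s[m]$, with $s\in S_n$.* We have $U_{s[m]}\le Y_m-K^5Y_j$ whenever $j=n-1$ or $j$ is an opponent's phase outside $W_n\cup\{m\}$. If $m\ne k\pm1$, the right side is at most $O(K^{-3})$. Let $m=k\pm1$. If $m-2\notin W_n$, take $j=m-2$. Otherwise $m=n+3$, and we take $j=n-1=m-4$. In both cases
$$U_{s[m]}\le O(K^{m-k+1/2})-\Omega(K^{m-k+1})<0 .$$

*The guards $s[*]$.* We have $U_{s[*]}=U_s+O(K^{-3})$. So it remains to treat a checker $s\in\{s_k,s_{k+2}\}$. Let its round consist of the steps $rL,\dots,rL+L-1$. Then $U_s-U_{s[*]}$ is the difference between the two sides of the inequality of $s$, with each reading replaced by the count of the register times the length of the interval. This product equals the reading used in Lemma 7.1(iii) times the following power of $K$:

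- $K^{(r-1)L}$ for a first reading of $A$, and for a reading of $B$ in part 3;
- $K^{rL}$ for a second reading of $A$, and for a reading of $B$ in part 5.

In each inequality of $\Phi_\mu$ or $\Psi_\mu$, all terms have the same power. Hence Lemma 7.1 gives $U_s-U_{s[*]}=\Omega(K^{-2L})$, which exceeds $\delta t$.

So only $s_k$ and $s_{k+2}$ can be active. The last assertion follows from $U_{s_{k+2}}-U_{s_k}=w-1+O(1/K)$. ■

<u>The motion</u>

We say that *stage $k$ begins* at a given time if, for some admissible values $(v_j)_{j<k}$:

- the owner of $s_k$ is in position $k$, and $s_k$ has the count $(1+D/K)\Theta_{k-1}$;
- the owner of $s_{k+1}$ is in position $k+1$, and $s_{k+1}$ has a count $w\le\Theta_k/K$.

<u>Lemma 7.3</u>: Let $K$ be large. If stage $k$ begins at some time in a $\delta$-process of $u^*$, then stage $k+1$ begins at a later time. In between, only $s_k$, $s_{k+1}$ and $s_{k+2}$ can be active.

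<u>Proof</u>: An inactive strategy remains inactive for a while. So, to show that only certain strategies are used in an interval of time, it suffices to show that the others are inactive as long as none of them has been used.

Consider first the interval that ends when the count $w$ of $s_{k+1}$ reaches $(1-D/K)\Theta_k$. As long as only $s_k$ and $s_{k+1}$ have been used, both players keep their positions. The count of $s_k$ lies between $(1+D/K)\Theta_{k-1}$ and $2\Theta_k\le K^{3/2}\Theta_{k-1}$. Lemma 7.2, applied to $k$ and to $k-1$, shows that only $s_k$ and $s_{k+1}$ are active. So only they are used, and at the end of the interval $s_k$ has the count $(1+O(1/K))\Theta_k$.

Consider next the following $2D\Theta_k/K$ units of time. As long as only $s_k,s_{k+1},s_{k+2}$ have been used, the count of $s_k$ is still $(1+O(1/K))\Theta_k$. Define $v_k$ as this count divided by $K^k$. For large $K$ this extends the admissible sequence. The owner of $s_k$ is then in position $k+2$, and the count of $s_{k+2}$ is $O(\Theta_k/K)$, which is less than $\Theta_{k+1}/K$. His opponent is still in position $k+1$. Lemma 7.2, applied to $k$ and to $k+1$, shows that only $s_k,s_{k+1},s_{k+2}$ can be active. So only they are used. At the end $w=(1+D/K)\Theta_k$, and stage $k+1$ begins. ■

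<u>Proposition 7.4</u>: If $h$ has a root, then there are $\delta'>0$, a non-empty open set of games of type $\tau(h)$, and a non-empty open set of beliefs, such that no $\delta'$-process of these games that starts from these beliefs approaches equilibrium.

<u>Proof</u>: Fix $K$ so large that the preceding lemmas hold and the payoffs of $u^*$ have their limiting order.

Take the counts of the beginning of stage 0, with the values $v^*_j$. Choose the count $w$ of $s_1$ so that the two players have the same total $t_0$. Since $\Theta_{-1}=K^{-1}v^*_{-1}$, this gives
$$w=K^{-2}(Dv^*_{-1}+v^*_{-2})+O(K^{-3}),$$
which lies in $[0,\Theta_0/K]$ for large $K$, as required. Call these counts $N^0$. By Lemma 7.3, every $\delta$-process of $u^*$ that starts from $N^0$ passes through all stages $k\ge0$.

Let $u$ be a game of type $\tau(h)$ with $\|u-u^*\|<\delta/8$. Such games form a non-empty open set, because $\tau(h)$ only breaks the ties of $u^*$. Put $\delta'=\delta/2$. Let $N'$ be a $\delta'$-process of $u$ whose initial beliefs are at $\ell^1$-distance less than $\delta/(8\|u^*\|)$ from $N^0/t_0$. After rescaling time and counts, we may assume that it starts at $t_0$. Put
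$$N(t)=N'(t)-N'(t_0)+N^0 .$$
The numbers $U_s(t)$ for $(u,N')$ and for $(u^*,N)$ differ by at most $\delta t/4$. So a strategy that is active for $N'$ is active for $N$, and $N$ is a $\delta$-process of $u^*$.

Stage $k$ of $N$ begins at a time $t\asymp\Theta_{k-1}$, and these times tend to infinity. At such a time $s_{k-2}$ is inactive, and its count is $\Omega(t/K)$. Hence, at arbitrarily late times, the beliefs $N'(t)/t$ give a fixed positive probability to a strategy that falls short of a best reply by more than $\delta'$. They do not approach equilibrium. ■

These beliefs also give a continuous *FP* process in the strict sense of a step path. A $0$-process from them exists, as a solution of the best reply differential inclusion. In each stage one player uses a single strategy. His opponent has at most two active strategies, and the difference between their payoffs is strictly monotone. So there is exactly one switch in each stage.

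## 8. Ordinal Conditions

<u>Theorem 8.1</u>: There is an algorithm that assigns to every integer polynomial $h$ a 4-acyclic two person type $\tau(h)$ with the following properties.

(a) Suppose that $h$ has no root in positive integers. Then every game of type $\tau(h)$ has a unique equilibrium, which is pure. For some $\delta>0$, depending on the game, every $\delta$-process uses only this equilibrium from some time on.

(b) Suppose that $h$ has a root in positive integers. Then there are $\delta>0$, a non-empty open set of games of type $\tau(h)$, and a non-empty open set of initial beliefs, for which no $\delta$-process approaches equilibrium.

<u>Proof</u>: The algorithm is given by Lemma 5.1, and (b) is Proposition 7.4. Suppose that $h$ has no root. By Lemma 4.2, for given $\Lambda$ and given factors the length of a balanced run is bounded. So case (i) of Proposition 6.3 always holds. The two top guards form an equilibrium. Every equilibrium $x^*$ yields the $0$-process $N(t)=tx^*$, and therefore there is no other. ■

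<u>Corollary 8.2</u>: For each of simultaneous, alternating and continuous *FP*, the set of safe two person types is not recursively enumerable. In particular, it is undecidable. The same is true of the set of safe 4-acyclic types.

<u>Proof</u>: By Section 3, each of the three processes is eventually a $\delta$-process, and it is one from the start if $t_0$ is large. So $\tau(h)$ is safe if and only if $h$ has no root. ■

Thus every effective list of decidable conditions, each sufficient for safety, misses some safe type. Likewise, every sound and effectively axiomatized theory fails to prove the safety of some safe type.

<u>Corollary 8.3</u>: Fix one of the three processes and a computable function $H$. There is a type, with $n$ strategies in all, such that all its games with integer payoffs in $[-H(n),H(n)]$ have the *FP* property, while a non-empty open set of its games do not.

<u>Proof</u>: Suppose not. Given $h$, list the finitely many games of type $\tau(h)$ with such payoffs. For each of them compute $\Lambda$ and $\theta$ as in Sections 6 and 4. Choose $R\ge2$ such that $\theta^R<\Lambda^{-2}$ for all the listed games with $\theta<1$.

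If $h$ has a root, then by Theorem 8.1(b) and our assumption, one of the listed games lacks the *FP* property. Case (ii) of Proposition 6.3 holds for this game. By Lemma 4.2, $h$ then has a root with coordinates at most $R$. So a finite search decides whether $h$ has a root, which is impossible. ■

<u>Corollary 8.4</u>: Consider the two person types such that, in every game of the type, every interior trajectory of the two-population replicator dynamics converges to an equilibrium. The set of these types is not recursively enumerable.

<u>Proof</u>: Let $X(t)$ be an interior trajectory in a game of type $\tau(h)$, and put $N(t)=N(t_0)+\int_{t_0}^tX$. Then $X_s(t)$ is proportional to $\exp(U_s(t)+o_s)$ for some constants $o_s$. Take $\delta$ from Theorem 8.1. The strategies that trail a best reply by more than $\delta t/2$ have total probability $O(e^{-\delta t/2})$. Transfer this probability to a best reply. This changes $N$ by a bounded amount, and it yields a $\delta$-process from some time on.

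In case (a), $N(t)$ therefore stays at a bounded distance from $t$ times the equilibrium. The equilibrium is strict, so $X(t)$ converges to it.

In case (b), take a game and initial beliefs from the theorem, and let $o_s=0$. Take $t_0$ so large that the modified counts form a $\delta$-process from the start. The time averages of $X$ do not approach equilibrium, so $X$ does not converge to an equilibrium. ■

<u>Remark 8.5</u>: Corollary 8.2 remains true for the set of all safe types if simultaneous *FP* is allowed to start only from a single pure profile, with no other initial beliefs. Add to $\tau(h)$ one row and one column, each ranked last against everything. Rank the old strategies against the two new ones in all possible ways. This gives a finite list of types.

The new strategies are never played after the first period, so they add only a bounded amount to each $U_s$. If $h$ has no root, all types in the list are therefore safe, by Theorem 8.1(a).

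If $h$ has a root, take a game and initial counts from Theorem 8.1(b), with $t_0$ large. Let the payoff of each old strategy $s$ against the opponent's new strategy be $U_s(t_0)$, slightly perturbed to remove ties. The process that starts at the new profile then does not approach equilibrium. So $h$ has no root if and only if all types in the list are safe.

## 9. References

Abbadi, O., Laraki, R., and Mertikopoulos, P. (2026). "What Preferences Can – and Cannot – Predict in Multi-Agent Online Learning". arXiv:2608.13810.

Andrade, G. P., Frongillo, R., and Piliouras, G. (2022). "No-Regret Learning in Games is Turing Complete". arXiv:2202.11871.

Berger, U. (2005). "Fictitious Play in 2×n Games". *Journal of Economic Theory,* 120, 139-154.

Berger, U. (2007a). "Brown's Original Fictitious Play". *Journal of Economic Theory,* 135, 572-578.

Berger, U. (2007b). "Two More Classes of Games with the Continuous-Time Fictitious Play Property". *Games and Economic Behavior,* 60, 247-261.

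Biggar, O., and Papadimitriou, C. (2025). "Sink Equilibria and the Attractors of Learning in Games". arXiv:2502.07975.

Biggar, O., and Papadimitriou, C. (2026). "Computing Stable Limit Cycles of Learning in Games". arXiv:2602.11315.

Biggar, O., and Shames, I. (2025). "Preference Graphs: A Combinatorial Tool for Game Theory". arXiv:2502.03546.

Blondel, V. D., and Tsitsiklis, J. N. (2000). "The Boundedness of All Products of a Pair of Matrices is Undecidable". *Systems and Control Letters,* 41, 135-140.

Brown, G. W. (1951). "Iterative Solution of Games by Fictitious Play". In *Activity Analysis of Production and Allocation,* 374-376, Wiley, New York.

Davis, M. (1973). "Hilbert's Tenth Problem is Unsolvable". *American Mathematical Monthly,* 80, 233-269.

Eilenberg, S. (1974). *Automata, Languages, and Machines, Volume A.* Academic Press, New York.

Matiyasevich, Yu. V. (1970). "Enumerable Sets are Diophantine". *Soviet Mathematics Doklady,* 11, 354-358.

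Milgrom, P., and Roberts, J. (1991). "Adaptive and Sophisticated Learning in Normal Form Games". *Games and Economic Behavior,* 3, 82-100.

Monderer, D., and Sela, A. (1997). "Fictitious Play and No-Cycling Conditions". *Mimeo.*

Shapley, L. S. (1964). "Some Topics in Two-Person Games". In *Advances in Game Theory,* 1-28, Princeton University Press.

van der Genugten, B. (2000). "A Weakened Form of Fictitious Play in Two-Person Zero-Sum Games". *International Game Theory Review,* 2, 307-328.
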